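# Optimal Caching Placement for a Femto-caching Cluster by a Greedy Algorithm with Evictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the caching placement that minimizes the average bit error rate (BER) in a femto-caching cluster where each user has independent, identically distributed links to the helpers. Song, Song and Choi proved that a greedy algorithm is optimal under Rayleigh fading if the users are identical, each helper stores one file, and the ratio $\beta$ of helper to base station SNR is at least 2. We show that a greedy algorithm allowed to evict three copies per step is exactly optimal for every $\beta\ge1$, every SNR, arbitrary helper memories, and users with different preferences and SNRs. It runs in near-linear time, and three cannot be replaced by two. For Rician and Nakagami fading, fifteen evictions suffice, provided that one helper link is no worse than the base station link. A slower polynomial-time algorithm covers any exchangeable fading and any base station link. For the original model with $1\le\beta<2$, we also give exact optimality conditions for single-file and doubly caching placement.

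## I. Introduction

Storing popular files at helpers near the users relieves the backhaul of a wireless network. Under fading, a memory slot can be used in two ways. A new file moves traffic away from the base station (BS), which gives *file diversity*. Another copy of a cached file lets the user select a better link, which gives *channel diversity*.

Song, Song and Choi [1] optimized this tradeoff for the average BER of one cluster. Their main theorem states that adding the most profitable copy at each step is optimal for identical users, Rayleigh fading, one file per helper, and $\beta\ge2$. They list the case $\beta<2$ at finite SNR as unknown, and they give only a suboptimal algorithm for larger memories. The difficulty is that, for $\beta<2$, the second copy of a file is worth more than the first, so the gain is not concave. The tradeoff has also been studied for random placement [2] and multi-cell transmission [3]. When users reach different sets of helpers, placement is NP-hard [4], although the hit rate can be maximized in fixed-parameter time in the number of caches [5].

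Results on resource allocation cover parts of the problem. For concave gains, the greedy rule is optimal under any polymatroid constraint [6], which settles $\beta\ge2$ with arbitrary memories. For equal memories, the usual knapsack dynamic program applies, with a number of states proportional to the library size times the total memory. The closest method to ours is the regret-enabled greedy algorithm of Cao, Zhu and Jin [7]. From it we take the idea of removing a few units before adding, and the selection of candidates from priority queues. That work has a single budget constraint, and its bound on the number of removals grows with the range of the variables, which here is the number of helpers.

With unequal memories, placement is an instance of the column sum problem for $(0,1)$-matrices. This problem is polynomial for identical column functions or bounded row sums [8], and when the order of the sums is prescribed [9]. The last case covers users with a common popularity distribution. The more general line sum problem is NP-hard [10]. None of these algorithms covers $\beta<2$ with both arbitrary memories and different preferences.

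Our contributions are as follows.

- For independent, identically distributed (i.i.d.) helper links that are no worse than the BS link, we bound the evictions needed by an exactly optimal greedy algorithm. The bound is 3 for Rayleigh fading and 15 for Rician and Nakagami fading, whatever the numbers of helpers, files, slots and users. In the model of [1] it is 2. The bounds 3 and 2 are best possible.
- For the model of [1] with $1\le\beta<2$, we give finite-SNR optimality conditions in closed form.
- For exchangeable helper links, we give an exact polynomial-time algorithm with no condition on the BS link.

Sections II and III give the model and the problem. Section IV presents the greedy algorithm, and Section V characterizes special placements. Section VI treats exchangeable fading, Section VII gives examples, and Section VIII concludes.

## II. System Model

A cluster has $N$ helpers and a library of $F$ files of equal size. Helper $h$ stores at most $M_h$ whole files, where $M_1\ge\dots\ge M_N\ge1$. The total memory is $B=\sum_hM_h$.

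The users form finitely many classes. A request comes from class $s$ and asks for file $i$ with probability $q_{s,i}$. We speak of *common popularity* if $q_{s,i}=\pi_sq_i$. As in [1], a cached file is sent by the strongest helper that holds it, and any other file is sent by the BS. The BER at instantaneous SNR $\lambda$ is $Q(\sqrt{2\lambda})$.

Let $p_s(n)$ be the average BER of class $s$ for a file with $n$ copies. Except in Section VI, we assume the following.

- **(A1)** For each class, the helper SNRs are i.i.d. Their law may depend on the class.
- **(A2)** One helper link is no worse than the BS link: $p_s(1)\le p_s(0)$.

By (A1), $p_s(n)$ is defined for all $n\ge0$. Under Rayleigh fading with mean helper SNR $\bar\rho_s$ and mean BS SNR $\bar\nu_s$, (A2) means $\beta_s=\bar\rho_s/\bar\nu_s\ge1$.

The model of [1], which we call the *basic model*, has one class, Rayleigh fading, $M_h=1$, $F>N$, and Zipf popularity $q_i\propto i^{-\gamma}$ with $\gamma\ge0$.

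## III. Problem Formulation

Define the gain of $n$ copies, the gain of the $n$th copy, and the gain of file $i$ by

$$u_s(n)=p_s(0)-p_s(n),\qquad \delta_s(n)=u_s(n)-u_s(n-1),\qquad g_i(n)=\sum_sq_{s,i}u_s(n).$$

We omit $s$ when considering one class. For Rayleigh fading, the formulas of [1] read

$$\delta(1)=\frac{\sqrt{\bar\rho}}2\left(\frac1{\sqrt{1+\bar\rho}}-\frac1{\sqrt{\beta+\bar\rho}}\right),\qquad 
\delta(n)=\frac{\sqrt{\bar\rho}}2\sum_{m=0}^{n-1}\binom{n-1}{m}\frac{(-1)^m}{\sqrt{m+1+\bar\rho}}\quad(n\ge2).\tag{1}$$

Let $n_i$ be the number of helpers that cache file $i$. By the Gale–Ryser theorem [11], [12], a vector $\mathbf n\in\mathbb Z_{\ge0}^F$ can be realized if and only if

$$c_j(\mathbf n):=\sum_i(n_i-j)^+\ \le\ C_j:=\sum_{h>j}M_h\qquad\text{for all integers }j\ge0.\tag{2}$$

A realization is obtained by putting each file in turn into the helpers with the most free memory. Minimizing the average BER is therefore equivalent to

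$$\mathbf P:\qquad \max_{\mathbf n\in\mathbb Z_{\ge0}^F}\ W(\mathbf n)=\sum_ig_i(n_i)\quad\text{subject to (2)}.$$

Running times count arithmetic operations, comparisons and evaluations of $g_i(n)$.

## IV. Optimal Caching Placement

The algorithm releases the memory one slot at a time. Given the current vector $\mathbf n$ and capacities $C_j$, an *$r$-move* is a vector $\mathbf z\in\mathbb Z^F$ such that $\mathbf n+\mathbf z\ge0$, $\sum_iz_i^-\le r$, $\sum_iz_i^+\le r+1$, and

$$c_j(\mathbf n+\mathbf z)\le C_j\quad(j\le r),\qquad c_j(\mathbf n+\mathbf z^+)\le C_j\quad(j>r).\tag{3}$$

Here $\mathbf z^+$ and $\mathbf z^-$ are the positive and negative parts of $\mathbf z$. An $r$-move evicts at most $r$ copies, inserts at most $r+1$, and leads to a feasible vector. Evictions refer to the counts $n_i$, since files are assigned to helpers only at the end.

**Algorithm 1** (Greedy algorithm with $r$ evictions)

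1. Set $\mathbf n=\mathbf 0$ and $C_j=0$ for all $j$.
2. For $h=1,\dots,N$, repeat $M_h$ times:
   - increase $C_0,\dots,C_{h-1}$ by one;
   - replace $\mathbf n$ by $\mathbf n+\mathbf z$, where $\mathbf z$ is any $r$-move maximizing $W(\mathbf n+\mathbf z)$.
3. Return $\mathbf n$.

For $r=0$ this is the greedy rule of [1]. The following notion replaces the concavity used there.

**Definition 1 (Order).** Let $L\ge1$ and $\kappa=\lceil L/2\rceil$. The system has *order $L$* if every class satisfies
$$u_s(L+1)\le u_s(\kappa)+u_s(L+1-\kappa).$$

**Lemma 1.** Every class satisfies $\delta_s(2)\ge\delta_s(3)\ge\dots\ge0$. If the system has order $L$, then
$$g_i(t)\le g_i(a)+g_i(t-a)\qquad\text{for }t>L,\ \ \kappa\le a\le t-\kappa.\tag{4}$$

**Lemma 2.** Under (A1) and (A2), every system has a finite order. Moreover:

(a) Under Rayleigh fading the system has order 3, and it has order 1 if all $\beta_s\ge2$.

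(b) If the helper amplitude $\sqrt\lambda$ of each class has a density with nondecreasing hazard rate, the system has order 4. This includes Rician fading and Nakagami-$m$ fading with $m\ge1/2$.

*Proof of Lemmas 1 and 2:* See Appendix A. ∎

**Theorem 1 (Optimality of the Greedy Algorithm with Evictions).** Assume (A1) and (A2), and let the system have order $L$. Suppose that either

(a) $(L,r)$ is one of $(1,0)$, $(2,1)$, $(3,3)$, $(4,15)$, or

(b) the popularity is common and $r=L-1$.

Then, after every iteration of Algorithm 1, $\mathbf n$ is optimal for the memory released so far. In particular, the output solves $\mathbf P$. For fixed $r$, the algorithm can be implemented in $O(F+B\log(F+N))$ time.

*Proof:* See Appendix B. ∎

The case $(L,r)=(1,0)$ contains [1, Theorem 1] and also follows from [6]. Table I combines Theorem 1 with Lemma 2.

**Table I.** Sufficient values of $r$ under (A1) and (A2), for all SNRs and memories

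| Helper links | Common popularity | Arbitrary preferences |
|---|---|---|
| Rayleigh, all $\beta_s\ge2$ | 0 | 0 |
| Rayleigh, all $\beta_s\ge1$ | 2 (best possible) | 3 (best possible) |
| Rician or Nakagami | 3 | 15 |

**Proposition 1 (Necessity of Evictions).**

(a) In the basic model with $N=4$, for every $\bar\rho>0$ and $1\le\beta<2$, the greedy algorithm of [1] is suboptimal on an interval of Zipf exponents.

(b) There is an instance of the basic model with $\beta>1$ in which passing from the optimum for $N$ helpers to any optimum for $N+1$ helpers requires two evictions.

(c) With two Rayleigh classes, $\beta_s>1$ and $M_h=1$, such a step can require three evictions.

*Proof:* See Appendix C. ∎

**Remark 1.** We do not know whether the last row of Table I is best possible. The constant in our time bound is $r^{O(r)}$, so the case $r=15$ is mainly of structural interest.

## V. Characterization of Optimal Caching Placement

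This section concerns the basic model with $N\ge2$, $1\le\beta<2$ and any $\bar\rho>0$. Here $\delta(1)<\delta(2)$ by (1). Algorithm 1 with $r=2$ always finds the optimum, and the placements singled out in [1] can also be tested directly.

### A. Even caching placement

Caching the $N$ most popular files once each is never optimal. Replacing file $N$ by a second copy of file 1 increases $W$ by $q_1\delta(2)-q_N\delta(1)>0$.

### B. Single-file caching placement

**Proposition 2.** With the convention $\log_20=-\infty$, the placement $[N,0,\dots,0]$ is optimal if and only if
$$\gamma\ \ge\ \max_{1\le t\le\min\{3,N-1\}}\ \log_2\frac{u(t)}{u(N)-u(N-t)}.$$

*Proof:* See Appendix D. ∎

### C. Doubly caching placement

For $\beta<2$, [1, Proposition 5] treats doubly caching placement in the high-SNR limit. The next condition is exact at every SNR.

**Proposition 3.** Let $N=2k$ with $k\ge3$. Caching the $k$ most popular files twice each is optimal if and only if
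$$k^\gamma\delta(3)\le\delta(2)\qquad\text{and}\qquad k^\gamma\bigl(\delta(3)+\max\{\delta(4),\,2^{-\gamma}\delta(3)\}\bigr)\le\delta(1)+\delta(2).$$

*Proof:* See Appendix D. ∎

## VI. Caching under Exchangeable Fading

We now drop (A2) and weaken (A1). The helper SNRs of each class need only be *exchangeable*, meaning that their joint law is invariant under permutations. This allows common shadowing and equally correlated links. The BER may also be replaced by any bounded nonincreasing function of the SNR, such as a packet error rate or an outage indicator.

In this setting we have no uniform bound on the evictions. Moreover, when preferences differ, the ordering of the files by number of copies is not known in advance. We use a dynamic program over the sums in (2), in the spirit of [8], [9], that finds this ordering as it proceeds.

**Theorem 2.** Suppose that the helper SNRs of each class are exchangeable, and that the error measure is a bounded nonincreasing function of the SNR. Then, for arbitrary $p_s(0)$, $q_{s,i}$ and $M_h$, problem $\mathbf P$ can be solved exactly in $O(NF^4B)$ time.

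*Proof:* See Appendix E. ∎

## VII. Numerical Results

All values below are evaluations of (1), rounded to three decimals.

### A. The basic model

Table II uses $\bar\rho=1$, $\beta=1.2$ and $\gamma=0.6$. When the fourth helper is added, the optimum evicts a copy of file 1 in order to cache file 2 twice.

**Table II.** Placements and gains $W$, in units of $q_1\delta(2)$

| $N$ | Greedy of [1] | Gain | Optimum | Gain |
|---|---|---|---|---|
| 3 | $[3,0]$ | 1.657 | $[3,0]$ | 1.657 |
| 4 | $[4,0]$ | 1.872 | $[2,2]$ | 2.081 |
| 5 | $[4,1]$ | 2.039 | $[3,2]$ | 2.485 |
| 6 | $[4,2]$ | 2.699 | $[3,3]$ | 2.751 |

### B. An instance that needs three evictions

Take $M_h=1$ and two classes with $\beta_s=1$. The first has $\bar\rho=1$ and requests file 1. The second has $\bar\rho=10$ and requests files 2 and 3 equally often. Choose the class probabilities so that $g_2(2)=g_3(2)=1.2\,g_1(2)$. In units of $g_1(2)$, the gains for $n=1,2,3,4$ are
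$$g_1:\ 0,\ 1,\ 1.404,\ 1.618;\qquad g_2=g_3:\ 0,\ 1.2,\ 1.341,\ 1.367.$$
With three helpers, the unique optimum is $[3,0,0]$, with gain $1.404$ against at most $1.341$. With four helpers it is $[0,2,2]$, with gain $2.4$ against at most $2.2$.

## VIII. Conclusion

For i.i.d. Rayleigh helper links, three evictions per step make greedy placement exactly optimal for all $\beta_s\ge1$, with arbitrary memories and preferences. This settles the two cases left open in [1], namely $1<\beta<2$ and several files per helper. For exchangeable links the problem remains solvable in polynomial time. Our results do not cover a user whose links to different helpers have different statistics.

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Let $Y_h$ be the instantaneous error of helper $h$, so that $p(n)=\mathbb E\min_{h\le n}Y_h$ for $n\ge1$. For $n\ge2$, exchangeability gives
$$\delta(n)=\mathbb E\Bigl(\min_{h<n}Y_h-Y_n\Bigr)^+=\mathbb E\Bigl(\min_{2\le h\le n}Y_h-Y_1\Bigr)^+.\tag{A.1}$$
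This is nonnegative and nonincreasing in $n$. Hence $u$ is concave on $n\ge1$, as stated for Rayleigh fading in [1, Lemma 1].

Let $t>L$ and $\kappa\le a\le t-\kappa$. Concavity gives $u(a)+u(t-a)\ge u(\kappa)+u(t-\kappa)$. Concavity and Definition 1 give
$$u(t)-u(t-\kappa)\le u(L+1)-u(L+1-\kappa)\le u(\kappa).$$
Combining these and summing over the classes with weights $q_{s,i}$ proves (4).

*Lemma 2.* Each $u_s$ is nonnegative, nondecreasing and bounded. Hence $2u_s(\kappa)\ge u_s(2\kappa)$ for all large $\kappa$, and the system has order $2\kappa-1$ for such $\kappa$.

Let $H$ be the distribution function of the helper amplitude, and put $w(x)=e^{-x^2}/\sqrt\pi$. Since $Q(\sqrt2a)=\int_a^\infty w(x)\,dx$, we have $p(n)=\int_0^\infty H^nw\,dx$ for $n\geq1$. Thus
$$\delta(n)=\int_0^\infty H^{n-1}(1-H)\,w\,dx\qquad(n\ge2).\tag{A.2}$$

(a) Here $H=1-e^{-x^2/\bar\rho}$. By (A.2), $\delta(2)-\delta(3)-\delta(4)=\int_0^\infty Kw\,dx$, where $K=H(1-H)(1-H-H^2)$. The function $K$ changes sign once, from positive to negative, at some point $x_0$. Since $w$ decreases, $Kw\ge Kw(x_0)$ everywhere. With $y=1-H$ we have $K=-y+4y^2-4y^3+y^4$, so
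$$\int_0^\infty K\,dx=\frac{\sqrt{\pi\bar\rho}}2\left(-1+\frac4{\sqrt2}-\frac4{\sqrt3}+\frac12\right)>0,$$
the bracket being $0.019\ldots$ Therefore, at every SNR,
$$\delta(2)>\delta(3)+\delta(4).\tag{A.3}$$
Together with $\delta(1)\ge0$, this gives $u(4)\le2u(2)$, which is order 3. Order 1 means $\delta(1)\ge\delta(2)$, which by (1) is $\beta\ge2$.

(b) On the support of $H$, the function $\theta=w(1-H)/H'$ is nonincreasing. By (A.2), for $n\ge2$, $n\delta(n)$ is the expectation of $\theta$ at the largest of $n$ amplitudes. It is therefore nonincreasing in $n$, and
$$\delta(4)+\delta(5)\le\left(\tfrac24+\tfrac25\right)\delta(2)\le u(2).$$
This is order 4.

A nondecreasing hazard rate is equivalent to a log-concave survival function. The Nakagami density is log-concave for $m\ge1/2$, and hence so is its survival function. The Rician survival function is a rescaling of the Marcum function $b\mapsto Q_1(a,b)$, which is log-concave on $b\ge0$ [13]. ∎

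## Appendix B: Proof of Theorem 1

We use induction on the released slots. Let $\mathbf n$ be optimal for the capacities $C$. Releasing a slot of helper $h$ gives $C'_j=C_j+\mathbf 1(j<h)$. As in [7], we compare $\mathbf n$ with a nearest new optimum: let $\mathbf n'$ be optimal for $C'$ with $\|\mathbf n'-\mathbf n\|_1$ minimal. It suffices to show that $\mathbf z=\mathbf n'-\mathbf n$ is an $r$-move for $C'$.

### Step 1: An exchange principle

Represent a placement by its *cells* $(i,\ell)$, $1\le\ell\le n_i$, and call $\ell$ the *level*. Then $c_j$ counts the cells of level above $j$. A cell is *added* if it belongs only to $\mathbf n'$, and *removed* if it belongs only to $\mathbf n$. We call these the two *sides*.

File $i$ is *opened* if $n_i=0$ and $n_i'\ge2$, and *closed* if $n_i'=0$ and $n_i\ge2$. Its *size* is then $|z_i|$. All other files, and their added or removed cells, are *ordinary*.

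For an opened or closed file of size $t$, the *admissible numbers* are $0$, $t$ and, if $t>L$, the integers in $[\kappa,t-\kappa]$. A set $S$ of added and removed cells is *admissible* if it contains an admissible number of cells of every opened or closed file.

Counting added cells as $+1$ and removed cells as $-1$, let $a_i$ be the signed number of cells of file $i$ in $S$. Let $e_j(S)$, the *effect* of $S$ at $j$, be the signed number of its cells above level $j$.

**Claim 1.** There is no nonempty admissible $S$ such that $\mathbf n+\mathbf a$ is feasible for $C$ and $\mathbf n'-\mathbf a$ is feasible for $C'$.

Indeed, an admissible $S$ satisfies, for every file,
$$g_i(n_i+a_i)+g_i(n_i'-a_i)\ge g_i(n_i)+g_i(n_i').$$
For opened and closed files this is trivial or is (4). For an ordinary file, either $|z_i|\le1$ and it is trivial, or $n_i,n_i'\ge1$ and it follows from concavity. Optimality of $\mathbf n$ gives $W(\mathbf n+\mathbf a)\le W(\mathbf n)$, so $W(\mathbf n'-\mathbf a)\ge W(\mathbf n')$. But $\mathbf n'-\mathbf a$ is closer to $\mathbf n$, a contradiction.

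Put $E_j=c_j(\mathbf n')-c_j(\mathbf n)-\mathbf 1(j<h)$. Call $S$ *balanced* if $e_j(S)$ lies between $0$ and $E_j$, inclusive, for every $j$.

**Claim 2.** No nonempty admissible set is balanced.

Applying the changes in $S$ to $\mathbf n$ leaves $n_i+a_i$ cells of distinct levels in file $i$. At least $(n_i+a_i-j)^+$ of them lie above $j$. The same reasoning applies when these changes are undone in $\mathbf n'$. A balanced $S$ therefore satisfies
$$c_j(\mathbf n+\mathbf a)\le c_j(\mathbf n)+e_j(S)\le\max\{c_j(\mathbf n),\ c_j(\mathbf n')-\mathbf 1(j<h)\}\le C_j,$$
$$c_j(\mathbf n'-\mathbf a)\le c_j(\mathbf n')-e_j(S)\le\max\{c_j(\mathbf n'),\ c_j(\mathbf n)+\mathbf 1(j<h)\}\le C_j'.$$
Claim 2 now follows from Claim 1.

### Step 2: Sizes of opened and closed files

An opened file and a closed file cannot share a positive admissible number $b$. Otherwise the lowest $b$ cells of the two files would form an admissible set with zero effect, contrary to Claim 2. This has the following consequences.

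- If $L\le2$, the number 2 is admissible for every size. Hence opened and closed files do not both occur.
- If $L=3$, the positive admissible numbers for sizes $2,3,4$ are $\{2\},\{3\},\{2,4\}$. For larger sizes they include 2 and 3. Hence the sizes of any opened file and any closed file form the pair $\{2,3\}$ or $\{3,4\}$.
- If $L=4$, those for sizes $2,3,4,5$ are $\{2\},\{3\},\{4\},\{2,3,5\}$. For larger sizes they include 2, 3 and 4. Hence the possible pairs are $\{2,3\}$, $\{3,4\}$, $\{4,5\}$ and $\{2,4\}$.

Under common popularity, opened and closed files do not both occur, whatever $L$ is. To see this, write $g_i=q_iu$ with $u=\sum_s\pi_su_s$. If $u(2)=0$, then $u\equiv0$ and $\mathbf n'=\mathbf n$. Otherwise, suppose that $i$ is opened and $k$ is closed. Swapping entries $i$ and $k$ of $\mathbf n$ preserves feasibility, so $q_k\ge q_i$. Swapping them in $\mathbf n'$ then gives an optimum closer to $\mathbf n$, a contradiction.

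### Step 3: A connected graph

Form as many disjoint *couples* as possible, each consisting of one opened and one closed file. Subject to this, minimize the number of *wide* couples, those with sizes $\{2,4\}$. The remaining opened or closed files are *lone*. All lone files are on one side.

In a couple, cancel the added and removed cells of equal level. This changes no effect. One cell remains, on the side of the larger file, except that a wide couple leaves two cells, of levels 3 and 4. All wide couples are on one side, because size 4 cannot occur on both sides.

Call the uncancelled added and removed cells *items*. Put one *dummy* item of level $h$ on the removed side. Pad the shorter side with *blank* items of level 0. Sort each side by decreasing level, and match the items in equal positions.

For each $j$, the items above $j$ form a prefix of each list. Hence the effects of the matched pairs at $j$ lie all in $\{0,1\}$ or all in $\{0,-1\}$, and they sum to $E_j$. It follows that

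$$\text{the total effect of any collection of matched pairs lies between }0\text{ and }E_j.\tag{B.1}$$

Define a bipartite multigraph whose vertices are the ordinary cells, couples, lone files, blanks and the dummy. Each matched pair is an edge between the vertices that own its items.

This graph is connected. Otherwise, take a component without the dummy, and let $S$ consist of all cells of its vertices, including the cancelled ones. The set $S$ is admissible, and it is nonempty because only one side has blanks. It is balanced by (B.1), contrary to Claim 2.

Only lone files and wide couples have degree greater than one. Steps 4 and 5 distinguish whether these lie on one side or on both.

### Step 4: All vertices of degree greater than one lie on one side

This is always the case when $L\le3$ or the popularity is common. The graph is then a star, possibly a single edge. Its centre is the neighbour of the dummy, so the centre is on the added side and the leaves are on the removed side.

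If the centre is a lone file of size $t$, then $t\le L$. Otherwise, take $\kappa$ of its edges that avoid the dummy. The corresponding $\kappa$ cells of the centre, together with all cells of those leaves, form a nonempty admissible set. It is balanced by (B.1), contrary to Claim 2.

*No couples.* At most $L$ copies are inserted and at most $L-1$ are evicted. By Step 2, this covers $L\le2$ and common popularity.

*$L=3$ with a couple.* If the centre is a couple, it inserts at most four copies and evicts at most three. Otherwise the centre is a lone file $i$ and some leaf is a couple. The closed file $k$ of that couple is its larger file, so it has size 3 or 4.

If $i$ has size 2, Step 2 forces $k$ to have size 3 and its partner size 2. Then four copies are inserted and three are evicted.

If $i$ has size 3, Step 2 forces $k$ to have size 4 and its partner size 3. We show that this is impossible. Let $S$ consist of all added and removed cells except the three cells of $i$ and two cells of $k$. It is nonempty and admissible. Observe that replacing two entries $(0,4)$ by $(3,2)$ increases $c_0$ by one and increases no other $c_j$.

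- The vector $\mathbf n'-\mathbf a$ arises from $\mathbf n$ by this replacement in files $i$ and $k$. It is therefore feasible for $C'$.
- The vector $\mathbf n+\mathbf a$ arises from $\mathbf n$ by the same replacement within the couple, followed by the change belonging to the remaining non-dummy leaf. That change increases no $c_j$. Hence $c_j(\mathbf n+\mathbf a)\le C_j$ for $j\ge1$. Also $c_0(\mathbf n+\mathbf a)=c_0(\mathbf n')-1\le C_0$.

This contradicts Claim 1.

*$L=4$ with a couple.* Each leaf evicts at most five copies and inserts at most four. A lone centre inserts at most four copies and has at most three leaves besides the dummy. This gives at most 15 evictions and 16 insertions. If the centre is a couple, it has at most one leaf besides the dummy, and both counts are at most 9.

### Step 5: Lone files and wide couples lie on opposite sides

Here $L=4$. Each lone file is opposite a file of size 4, so its size is 2, 3 or 5. A lone file of size 3 or 5 could replace the smaller file of a wide couple, reducing the number of wide couples. Hence all lone files have size 2.

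All degrees are now at most two, so the graph is a path with the dummy at one end. Its inner vertices alternate between $y\ge1$ wide couples and $m\ge1$ lone files, where $|y-m|\le1$. Let $v$ be the number of ends on the side of the lone files. Counting the items on both sides gives $2y+2-v=2m+v$, so $v=y-m+1$.

In this paragraph, choose signs so that the side of the wide couples is positive. At $j=0,1,2,3$, a wide couple has effects $(2,2,2,1)$ and a lone file has effects $(-2,-1,0,0)$. Both have zero effect for $j\ge4$. Therefore
$$E_1\ge2y-m-v=y-1,\qquad E_2\ge2y-v=y+m-1,\qquad E_3\ge y-v=m-1.$$
One wide couple and one lone file together form an admissible set with effects $(0,1,2,1,0,\dots)$. If $y,m\ge2$, this set is balanced, contrary to Claim 2. Thus $y\le2$ and $y+m\le3$.

The inner vertices account for at most $\max\{4y,2y+2m\}\le8$ cells on either side. The end other than the dummy accounts for at most five. Hence there are at most 13 evictions and 13 insertions.

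### Step 6: Condition (3)

In all cases, $\mathbf z$ evicts at most $r$ copies and inserts at most $r+1$. The first part of (3) holds because $\mathbf n'$ is feasible.

Fix $j>r$. Opened and closed files have size at most $r+1\le j$, so every added or removed cell above $j$ is ordinary. If no removed cell lies above $j$, then $c_j(\mathbf n+\mathbf z^+)=c_j(\mathbf n')\le C'_j$.

Suppose that some removed cell lies above $j$. By connectivity, no edge joins two ordinary cells, so its partner has level at most $j$. The removed side thus has the longer prefix above $j$. Consequently, any added cell above $j$ is matched to an item above $j$, which can only be the dummy. Hence
$$c_j(\mathbf n+\mathbf z^+)\le c_j(\mathbf n)+\mathbf 1(j<h)\le C'_j.$$
So $\mathbf z$ is an $r$-move, and the induction is complete.

### Step 7: Running time

Keep the slacks $\sigma_j=C'_j-c_j(\mathbf n)$, $0\le j\le N+r+1$, in a segment tree supporting range addition and range minimum. The last slack is zero. Releasing a slot, inserting a copy or evicting a copy is one range addition.

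For $0\le k\le r$, let $j_k$ be the least $j>r$ with $\sigma_j\le k$. The number of inserted cells above $j$ is at most $r+1$ and is nonincreasing in $j$. If it exceeds $\sigma_j=k$ at some $j>r$, then $k\le r$ and it also exceeds the slack at $j_k$. Hence (3) needs to be checked only on $J=\{0,\dots,r,j_0,\dots,j_r\}$.

Divide $\{0,\dots,N\}$ into the single points within distance $r+1$ of $J$ and the maximal remaining intervals. There are $O((r+1)^2)$ parts. For a given change $z_i=d\in[-r,r+1]$, files whose $n_i$ lie in the same part are interchangeable in all conditions defining an $r$-move.

A move changes at most $2r+1$ files. For each part and each $d$, it therefore suffices to consider the $2r+1$ files with the largest $g_i(n_i+d)-g_i(n_i)$. Any other file could be replaced by an unused one of these.

Store the files in a balanced search tree with keys $(n_i,i)$ and subtree maxima for each $d$. For fixed $r$, the candidates are found, and both trees are updated, in $O(\log(F+N))$ time. Enumerating the moves among the candidates takes constant time. Initialization takes $O(F+N)$ time, and there are $B\ge N$ iterations. ∎

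## Appendix C: Proof of Proposition 1

In (a) and (b), put $x=q_2/q_1=2^{-\gamma}$ and measure gains in units of $q_1$.

(a) By (A.3), $\delta(1)<\delta(2)$ and $\delta(4)\le\delta(3)$, the interval
$$\max\left\{\frac{\delta(3)}{\delta(2)},\ \frac{\delta(3)+\delta(4)}{\delta(1)+\delta(2)}\right\}<x<\min\left\{1,\ \frac{\delta(3)}{\delta(1)}\right\}$$
is nonempty, where $\delta(3)/0=\infty$. By the upper bound, the algorithm of [1] gives its first three copies to file 1. It thus ends at $[4,0]$ or $[3,1]$. By the lower bound, $[2,2]$ is strictly better than both.

(b) First let $\beta=1$, so that $u(1)=0$. By (1), as $\bar\rho\to0$,
$$\frac2{\sqrt{\bar\rho}}\bigl(\delta(2),\delta(3),\delta(4)\bigr)\to(0.292\ldots,\ 0.163\ldots,\ 0.110\ldots).$$
Fix $\bar\rho$ so small that $\mu=u(3)/3$ satisfies $u(2)<2\mu$ and $\delta(4)<\mu<\delta(3)$. Then $u(t)\le\mu t$ for all $t$.

By (A.2), for $n\ge2$ the sequence $\delta(n)$ is strictly decreasing, strictly convex and log-convex, and it tends to zero. Log-convexity gives
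$$\lim_n\frac{\delta(n+1)}{\delta(n)}=\lim_n\delta(n)^{1/n}=\sup H=1.$$
We can thus choose $N\ge4$ so large that $x:=\delta(N-1)/\mu$ satisfies $x<1$ and $xu(2)<\delta(N-1)+\delta(N)$. Take $F>N+1$.

With $N$ helpers, every optimum has $n_1\ge1$, since otherwise a swap with file 1 improves it. Compare $[N,0,\dots]$ with a placement having $n_1=N-t\ge1$.

- For $t=1$, the other files gain nothing and file 1 loses $\delta(N)>0$.
- For $t=2$, they gain at most $xu(2)$, which is less than the loss $\delta(N-1)+\delta(N)$.
- For $t\ge3$, they gain at most $x\mu t=t\delta(N-1)$. The loss is larger, by strict convexity and monotonicity of $\delta$.

Hence $[N,0,\dots]$ is the unique optimum.

With $N+1$ helpers, a placement with $n_1\ge N-1$ has gain at most $\max\{u(N+1),\ u(N-1)+xu(2)\}$. The placement $[N-2,3,0,\dots]$ exceeds both values, because
$$xu(3)=3\delta(N-1)>\delta(N-1)+\delta(N)+\delta(N+1),\qquad x\delta(3)>\delta(N-1).$$
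So two evictions are needed. These are finitely many strict comparisons, and they persist for $\beta$ slightly above 1.

(c) Use the instance of Section VII-B. Its two optima are unique, so they persist for $\beta_s$ slightly above 1. ∎

## Appendix D: Proof of Propositions 2 and 3

Since $u$ is nondecreasing, some optimum uses all $N$ slots and satisfies $n_1\ge n_2\ge\cdots$, as in [1, Proposition 1]. It suffices to compare with such placements.

*Proposition 2.* The condition says that $q_2u(t)\le q_1[u(N)-u(N-t)]$ for $1\le t\le\min\{3,N-1\}$. Comparison with $[N-t,t,0,\dots]$ shows that it is necessary.

Conversely, apply (4) with $L=3$ repeatedly to split each $n_i$, $i\ge2$, into parts of size at most three, without decreasing the total gain. A part of size $t$ gains at most $q_2u(t)\le q_1[u(N)-u(N-t)]$. The parts sum to $N-n_1$, and $u$ is concave on $n\ge n_1\ge1$. Their total gain is therefore at most $q_1[u(N)-u(n_1)]$, so $W(\mathbf n)\le q_1u(N)$.

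*Proposition 3.* The two largest gains of cells of level at least three are $b_1=q_1\delta(3)$ and $b_2=\max\{q_1\delta(4),q_2\delta(3)\}$. The conditions say that
$$b_1\le q_k\delta(2),\qquad b_1+b_2\le q_ku(2).$$
They are necessary, since one or both copies of file $k\ge3$ can be exchanged for these cells.

Conversely, let a placement have $2m+\epsilon$ cells of level at least three, where $\epsilon\in\{0,1\}$. These cells gain at most $m(b_1+b_2)+\epsilon b_1$.

The other cells form a placement with entries at most two. Since $\delta(1)<\delta(2)$, two singly cached files can profitably be replaced by two copies of the more popular one. The best such placement therefore caches the first $k-m-\epsilon$ files twice and the next file $\epsilon$ times. Relative to doubly caching placement, it loses at least $mq_ku(2)+\epsilon q_k\delta(2)$. By the two conditions, this loss is at least the gain of the higher cells. ∎

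## Appendix E: Proof of Theorem 2

Identity (A.1) uses only exchangeability and monotonicity of the error measure. Hence each $g_i$ is concave on $\{1,\dots,N\}$.

Rank the cells $(i,\ell)$ with $2\le\ell\le N$ as $1,2,\dots$ in decreasing order of $g_i(\ell)-g_i(\ell-1)$. Break ties by lower level and then by file index. The ranks satisfy $R(i,\ell)<R(i,\ell+1)$.

For $2\le\ell\le N$, let $\mathcal A_\ell$ be the family of the $F+1$ sets of the form $\{i:R(i,\ell)\le\theta\}$. Let $\mathcal A_1$ contain only the whole library, and let $\mathcal A_{N+1}=\{\emptyset\}$.

**Claim.** There are an optimum $\mathbf n$ and sets $A_1\supseteq\dots\supseteq A_{N+1}$, with $A_\ell\in\mathcal A_\ell$, such that $n_i\in\{0,\ell\}$ for all $i\in A_\ell\setminus A_{\ell+1}$.

Choose an optimum whose cells of level at least two have the least total rank. For $2\le\ell\le N$, let $\theta_\ell$ be the largest rank among its cells of level at least $\ell$, or zero if there are none. Put $A_\ell=\{i:R(i,\ell)\le\theta_\ell\}$. These sets are nested, since $\theta_\ell$ is nonincreasing and $R(i,\ell)$ is increasing in $\ell$. Clearly $n_i\ge\ell$ implies $i\in A_\ell$.

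Suppose that $k\in A_\ell$ and $1\le n_k<\ell$. Let $(i,\ell')$ be the cell of rank $\theta_\ell$, so that $n_i\ge\ell'\ge\ell$ and $i\ne k$. Transfer one copy from file $i$ to file $k$. Since $n_k+1\le n_i$, no $c_j$ increases. Moreover,
$$R(k,n_k+1)\le R(k,\ell)<R(i,\ell')\le R(i,n_i).$$
Thus the gain does not decrease, while the total rank does, a contradiction. Every cached file in $A_\ell$ therefore has at least $\ell$ copies, and the claim follows.

Now build a layered directed graph. Its nodes are the tuples $(\ell,A,x,c)$ with $1\le\ell\le N+1$, $A\in\mathcal A_\ell$, $0\le x\le F$ and $0\le c\le C_{\ell-1}$. There is an arc from $(\ell+1,A',x',c')$ to $(\ell,A,x,c)$ if
$$A'\subseteq A,\qquad 0\le x-x'\le|A\setminus A'|,\qquad c=c'+x.$$
This arc gives $\ell$ copies to each of the $x-x'$ files of $A\setminus A'$ with the largest $g_i(\ell)$. Its weight is the sum of their gains.

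Along a path from $(N+1,\emptyset,0,0)$ to layer 1, the sets $A\setminus A'$ are disjoint. The path therefore defines a placement $\mathbf n$ whose gain is the weight of the path. At layer $\ell$ we have $x=|\{i:n_i\ge\ell\}|$ and $c=c_{\ell-1}(\mathbf n)$, so this placement satisfies (2).

Conversely, the optimum in the claim defines a path whose weight is at least its gain. A longest path thus solves $\mathbf P$. The graph is acyclic and has $O(NF^4B)$ arcs, and all weights can be tabulated by sorting within the same time bound. ∎
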